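# Generic Chaining and the Lipschitz Modulus of Randomized Near-Optimal Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonconvex minimization problems on a metric space whose optimal values lie in a fixed interval and are approached on a given bounded set. A randomized solution rule assigns to each problem a point within distance $\delta$ of its $\varepsilon$-minimizers. We estimate the best Lipschitz modulus, in expectation, of such a rule relative to a truncated distance between epi-graphs. For $\delta\ge\varepsilon$, the modulus is $1/\varepsilon$ times a generic chaining functional with exponent $2/3$, up to absolute constants in its value and resolution. When $\delta=\varepsilon$, the order $1/\varepsilon$ known from convex problems therefore persists exactly when this functional stays bounded. On compact convex sets with metric entropy of order $r^{-a}$, we also find the order of the modulus for small $\delta$ and show that the optimal Hölder exponent for $\delta=0$ is $1/(1+a)$.

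**Keywords:** epi-convergence, Attouch-Wets distance, solution stability, near-optimality, near-feasibility, randomized selection, generic chaining.

## 1 Introduction

An optimization problem is rarely known exactly, and one would like nearby versions of it to produce nearby decisions. For lower semicontinuous (lsc) functions on a metric space, Royset [13, Theorem 4.3] proves the following under mild localization conditions. If the epi-graphs of $f$ and $g$ are within $\eta$, then each $\varepsilon$-minimizer of $g$ is within $\eta$ of the $\varepsilon'$-minimizers of $f$, provided that $\varepsilon'>\varepsilon+2\eta$. The estimate is sharp, but it does not furnish a Lipschitz continuous solution mapping. The tolerance grows with the perturbation, and the solution for $f$ is chosen with knowledge of the one for $g$.

In this paper, we remove both features and determine the cost of doing so. We seek one rule that sees a single problem, returns a point within $\delta$ of its $\varepsilon$-minimizers, and is Lipschitz continuous over all pairs of problems. Ties between distant minimizers force the rule to be randomized, so we measure the expected distance between its outputs. The optimal values are assumed to lie in a fixed interval and to be approached on a bounded set $K$. No convexity, continuity, or conditioning is required. Our main result is that, in every metric space, the best modulus satisfies
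$$
c\,\frac{\gamma_{4\delta}(K)}{\varepsilon}\le L(\varepsilon,\delta)\le 132\,\frac{\gamma_{\delta/2}(K)}{\min\{\varepsilon,\delta\}},
$$
where $c>0$ is absolute and $\gamma_r(K)$ is Talagrand's functional $\gamma_{1,2/3}$ at resolution $r$. The rule can be made to pass through any prescribed $\varepsilon/2$-minimizer in $K$. For $\delta\ge\varepsilon$, the two bounds agree up to constants in value and resolution. For much smaller $\delta$, including $\delta=0$, we obtain matching bounds on compact convex sets with polynomial metric entropy. That range remains unsettled here for general spaces.

The use of distances between epi-graphs for solution estimates originates with Attouch and Wets [2, 3]. For convex functions, they show that the set of $\varepsilon$-minimizers is Lipschitz continuous with a modulus of order $1/\varepsilon$; see also [12, Theorem 7.69]. The nonconvex estimate of [13] reappears without lower semicontinuity in [14, Proposition 2.2], still with a growing tolerance. Randomized near-minimization is central to differential privacy [11]. The result closest to ours is due to Epasto, Mahdian, Mirrokni, and Zampetakis [6], who show that among $N$ alternatives the best modulus from the sup-norm to total variation has order $\varepsilon^{-1}\log N$. This corresponds to the discrete metric in Section 3. For perturbed feasible sets in $\mathbb R^n$, projecting a random point yields the Hölder exponent $1/2$ [4]. We know of no earlier characterization for general metric spaces, the setting advocated in [13] for nonparametric statistics and curve fitting.

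Several tools are borrowed. The chaining functionals and the partitioning argument in the appendix are Talagrand's [16, 17]. Our rule is a nested choice model in the spirit of [10] and of multiscale entropic regularization [5]. It uses the entropy of Tsallis [18] and a standard coupling [7, 1]. The lower bound uses integration by parts as in [15], and the refinement in Section 5 follows the multiscale approach to random partitions; see [9]. The exponent $2/3$ arises because losses in optimality add up across scales, whereas the effects of a perturbation add up in squares.

Section 2 fixes the terminology. Section 3 treats finite spaces, and Section 4 gives the main result with examples. Section 5 addresses small and vanishing $\delta$.

## 2 Background

Let $(X,d)$ be a metric space with closed balls $\mathbb B(x,r)$. Fix $\tilde x\in X$ and put $\mathbb B_\rho:=\mathbb B(\tilde x,\rho)$. For $f:X\to[-\infty,\infty]$, we write $\varepsilon\text{-argmin}\,f:=\{x: f(x)\le\inf f+\varepsilon\}$. The function $\iota_T$ is zero on $T$ and $\infty$ elsewhere. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ indicates inequalities in both directions up to constant factors.

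Following [13], let $\hat d^0_\rho(f,g)$ be the infimum of all $\eta\ge0$ such that
$$
\inf\nolimits_{\mathbb B(x,\eta)}g\le\max\{f(x),-\rho\}+\eta\quad\text{whenever }x\in\mathbb B_\rho\text{ and }f(x)\le\rho,
$$
and likewise with $f$ and $g$ interchanged. Its relation to the Attouch-Wets distance is described in [13, Section 3].

We fix $\rho_0>0$ and a nonempty set $K\subset\mathbb B_{\rho_0}$, and consider
$$
\mathcal F:=\{f\text{ lsc on }X:\ \inf\nolimits_K f=\inf f\in[-\rho_0,\rho_0]\}.
$$
For this class, Theorems 4.1 and 4.3 of [13] give the following.

**2.1 Proposition** (pairwise estimates) *Let $f,g\in\mathcal F$, $\varepsilon>0$, $\rho\ge\rho_0+\varepsilon$, and $\eta=\hat d^0_\rho(f,g)$. Then $|\inf f-\inf g|\le\eta$. Moreover, $\operatorname{dist}(x,\varepsilon'\text{-argmin}\,f)\le\eta$ for all $x\in\varepsilon\text{-argmin}\,g\cap\mathbb B_\rho$ and $\varepsilon'>\varepsilon+2\eta$.*

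Given tolerances $\varepsilon$ and $\delta$, we let $\rho$ be any finite number with $\rho\ge\rho_0+\max\{\varepsilon,\delta\}$. None of our bounds depends on the choice.

**2.2 Definition** (solution rule) *For $\varepsilon>0$ and $\delta\ge0$, an $(\varepsilon,\delta)$-rule is a family $\{\xi(f)\}_{f\in\mathcal F}$ of separably valued random points of $X$, defined on one probability space, such that*
$$
\operatorname{dist}(\xi(f),\varepsilon\text{-argmin}\,f)\le\delta\quad\text{almost surely, for each }f\in\mathcal F.
$$
*We denote by $L(\varepsilon,\delta)\in[0,\infty]$ the infimum of all $L\geq 0$ for which some such rule satisfies*
$$
\mathbb E\,d(\xi(f),\xi(g))\le L\,\hat d^0_\rho(f,g)\quad\text{for all }f,g\in\mathcal F.
$$

Randomization is needed as soon as $K$ contains points $y,y'$ with $d(y,y')>2\delta$. To see this, let $f_t$ equal $\max\{t,0\}$ at $y$, $\max\{-t,0\}$ at $y'$, and $\infty$ elsewhere. As $t$ runs through $\mathbb R$, a deterministic rule must jump from $\mathbb B(y,\delta)$ to $\mathbb B(y',\delta)$.

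A sequence $\mathcal A_0,\mathcal A_1,\dots$ of successively finer partitions of a set $Z$ is *admissible* if $\mathcal A_0=\{Z\}$ and $|\mathcal A_k|\le2^{2^k}$. The cell of $\mathcal A_k$ containing $z$ is $A_k(z)$. A set is *$r$-separated* if its distinct points are more than $r$ apart.

**2.3 Definition** (chaining functional) *For a nonempty finite metric space $Z$, let*
$$
\gamma(Z):=\inf\ \max_{z\in Z}\Big(\sum_{k\ge0}\big(2^k\operatorname{diam}A_k(z)\big)^{2/3}\Big)^{3/2},
$$
*with the infimum taken over admissible sequences. For $r\ge0$, let $\gamma_r(K)$ be the supremum of $\gamma(Z)$ over finite $r$-separated sets $Z\subset K$.*

The infimum is attained, because we may use singletons once $k\ge1$ and $2^{2^k}\ge|Z|$. Clearly, $\gamma(Z)\ge\operatorname{diam}Z$.

Let $H(r)$ be the supremum of $\log_2|Z|$ over finite $r$-separated sets $Z\subset K$. Let $e_0=\operatorname{diam}K$, and for $k\ge1$ let $e_k$ be any number such that $K$ splits into at most $2^{2^{k-1}}$ sets of diameter at most $e_k$. Then, for $0<r\le t$,
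$$
\tfrac12\,tH(t)\le\gamma_r(K)\le\Big(\sum_{k\ge 0:\ 2^k\le H(r)}(2^ke_k)^{2/3}\Big)^{3/2}.\tag{1}
$$
For the first inequality, take a $t$-separated $Z$ with $|Z|\ge2$ and the least $k\ge0$ with $2^{k+1}\ge\log_2|Z|$. Some cell of $\mathcal A_k$ then contains two points. For the second, use common refinements of the splittings, followed by singletons. Similarly, $\gamma(Z)\le C\log_2|Z|$ under the discrete metric.

## 3 Chaining Estimates

In this section, $Z$ is a finite metric space and $\|\cdot\|$ is the sup-norm. We begin with the construction of a rule.

**3.1 Theorem** (upper bound on finite spaces) *For every $\varepsilon>0$, there are random points $\zeta(\varphi)\in\varepsilon\text{-argmin}\,\varphi$, $\varphi\in\mathbb R^Z$, such that*
$$
\mathbb E\,d(\zeta(\varphi),\zeta(\psi))\le16\,\varepsilon^{-1}\gamma(Z)\,\|\varphi-\psi\|\quad\text{for all }\varphi,\psi\in\mathbb R^Z.
$$

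**Proof.** We may assume that $|Z|\ge2$. Put $S=\gamma(Z)^{2/3}$ and take an optimal admissible sequence that ends in singletons. The pairs $v=(k,A)$, $A\in\mathcal A_k$, form a tree, in which we stop each branch at its first singleton. For an inner node $v=(k,A)$, set
$$
\Delta_v=\operatorname{diam}A,\qquad q_v=2^{k+1},\qquad s_v=(2^k\Delta_v)^{2/3},\qquad b_v=\frac{\varepsilon s_v}{2S}.
$$
The node has at most $2^{q_v}$ children. Along every branch, $\sum s_v\le S$ and $\sum b_v\le\varepsilon/2$.

Given $\varphi$, we assign values $V_v$ from the leaves upward. A leaf $\{z\}$ receives $\varphi(z)$. At an inner node $v$, let $\lambda_v$ be the unique number for which the weights
$$
p_w=\big(\max\{\lambda_v-V_w,0\}/b_v\big)^{q_v}
$$
of its children $w$ sum to one, and set
$$
V_v=\lambda_v-\frac{b_v}{q_v+1}\sum_wp_w^{1+1/q_v}.
$$
Attach independent standard exponential variables $E_w$ to the nodes, the same ones for all $\varphi$. Starting at the root, move repeatedly to a child that minimizes $E_w/p_w$. Each child $w$ is chosen with conditional probability $p_w$. Let $\zeta(\varphi)$ be the leaf reached.

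Since $p_w\le1$, every child $w$ of $v$ satisfies $V_v\le\lambda_v\le V_w+b_v$. The root value is thus at most $\min\varphi+\varepsilon/2$. A child with $p_w>0$ satisfies $V_w<\lambda_v\le V_v+b_v$. Hence, $\varphi(\zeta(\varphi))\le\min\varphi+\varepsilon$.

We next compare the choices at a node under two weight vectors $p$ and $p'$. If $p_w,p'_w>0$, then both choose $w$ with probability
$$
\Big(\sum_u\max\{p_u/p_w,\ p'_u/p'_w\}\Big)^{-1}\ge\frac{\min\{p_w,p'_w\}}{\sum_u\max\{p_u,p'_u\}}.
$$
The choices therefore differ with probability at most $\sum_w|p_w-p'_w|$. Two walks that separate at $v$ end at most $\Delta_v$ apart.

Let $\varphi_t=\varphi+t(\psi-\varphi)$, and let $\pi_v(t)$ be the probability that the walk for $\varphi_t$ visits $v$. As $q_v\ge2$, the implicit function theorem shows that all values and weights are continuously differentiable in $t$. We subdivide $[0,1]$, use the triangle inequality, and pass to the limit to obtain
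$$
\mathbb E\,d(\zeta(\varphi),\zeta(\psi))\le\int_0^1\sum_v\pi_v\Delta_v\sum_{w\text{ child of }v}|\dot p_w|\,dt.\tag{2}
$$

Differentiating the definition of $V_v$ gives $\dot V_v=\sum_wp_w\dot V_w$. Thus, $\dot V$ is a martingale along the walk, and its terminal value is bounded by $\|\varphi-\psi\|$. With $\kappa_v^2=\sum_wp_w(\dot V_w-\dot V_v)^2$, orthogonality of the increments yields
$$
\sum_v\pi_v\kappa_v^2\le\|\varphi-\psi\|^2.\tag{3}
$$
Write $q=q_v$. We have $\dot p_w=(q/b_v)p_w^{1-1/q}(\dot\lambda_v-\dot V_w)$. These derivatives sum to zero, so $\dot\lambda_v$ is the average of the $\dot V_w$ with weights proportional to $p_w^{1-1/q}$. Consequently,
$$
\sum_w|\dot p_w|\le\frac{2q}{b_v}\sum_wp_w^{1-1/q}|\dot V_w-\dot V_v|
\le\frac{2q}{b_v}\Big(\sum_{p_w>0}p_w^{1-2/q}\Big)^{1/2}\kappa_v\le\frac{4q}{b_v}\kappa_v.
$$
The last step uses concavity and the bound $2^q$ on the number of children. Finally, $4q_v\Delta_v/b_v=16S\sqrt{s_v}/\varepsilon$ and $\sum_v\pi_vs_v\le S$. By (3) and the Cauchy-Schwarz inequality, the integrand in (2) is at most $16S^{3/2}\|\varphi-\psi\|/\varepsilon$. $\square$

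The converse relies on well-separated subsets. A *packing tree* is a finite rooted tree whose leaves are distinct points of $Z$, and in which each inner node $v$ has $m_v\ge2$ children and a radius $r_v>0$. Leaves below different children of $v$ must be at least $r_v$ apart, and $r_w\le r_v/2$ must hold for each inner child $w$. The *size* of the tree is the minimum over branches of $\sum_v(r_v\ln m_v)^{2/3}$. The next fact is a version of Talagrand's results on trees [16, 17].

**3.2 Proposition** (large packing trees) *If $|Z|\ge2$, then $Z$ has a packing tree of size at least $c\,\gamma(Z)^{2/3}$.*

**Proof.** See the appendix. $\square$

**3.3 Theorem** (lower bound on packing trees) *Let $Y$ be the set of leaves of a packing tree of size $S>0$, and let $\varepsilon>0$. Suppose that random points $\zeta(\varphi)\in Y$ satisfy, for all $\varphi,\psi\in\mathbb R^Y$,*
$$
\mathbb E\,\varphi(\zeta(\varphi))\le\min\varphi+\varepsilon\quad\text{and}\quad\mathbb E\,d(\zeta(\varphi),\zeta(\psi))\le L\|\varphi-\psi\|.
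$$
*Then $L\ge cS^{3/2}/\varepsilon$.*

**Proof.** Below, $w$ ranges over the nonroot nodes, $w^-$ is the parent of $w$, and $1_w$ is the characteristic function of the leaves below $w$. Let $\mu_\varphi$ be the law of $\zeta(\varphi)$, and write $\mu_\varphi(w)=\int1_w\,d\mu_\varphi$. Since the radii decrease geometrically, $\sum_wr_{w^-}|1_w(y)-1_w(y')|\le4d(y,y')$ for $y,y'\in Y$. Hence,
$$
\sum_wr_{w^-}|\mu_\varphi(w)-\mu_\psi(w)|\le4L\|\varphi-\psi\|.\tag{4}
$$
We convolve $\varphi\mapsto\mu_\varphi$ with a smooth probability density supported in $\{\|\cdot\|\le\varepsilon/2\}$. The resulting mapping, denoted in the same way, is smooth and satisfies (4) as well as
$$
\int\varphi\,d\mu_\varphi\le\min\varphi+2\varepsilon.\tag{5}
$$

Working down from the root, let $b_v$ be the smaller of $(r_v\ln m_v)^{2/3}$ and $S-\sum_ub_u$, where $u$ runs over the proper ancestors of $v$. Then $b_v\geq0$, and $\sum b_v=S$ along every branch. With $\partial_h$ denoting the derivative with respect to $\varphi$ in direction $h$, define
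$$
R(\varphi)=\sum_wr_{w^-}\sqrt{b_{w^-}}\ \big|\partial_{1_w}\mu_\varphi(w)\big|.
$$
We bound $R$ from above using (4), and from below using (5).

For the upper bound, take independent uniform signs $\omega_w$. For a node $v$, let $M_v$ be the sum of $\omega_w\sqrt{b_{w^-}}$ along the path from the root to $v$. Set $\chi_w=1$ if $|M_v|\le2\sqrt S$ at all proper ancestors $v$ of $w$, and $\chi_w=0$ otherwise. Kolmogorov's maximal inequality gives $\mathbb P(\chi_w=1)\ge3/4$. The random direction
$$
h=\sum_w\chi_w\omega_w\sqrt{b_{w^-}}\,1_w
$$
is a stopped sum on each branch, so $\|h\|\le3\sqrt S$.

The variables $\chi_w\omega_w$ are orthogonal. Indeed, of two distinct nodes, one is not an ancestor of the other, and its sign is independent of the remaining three factors. For fixed $\varphi$, it follows that
$$
\mathbb E|\partial_h\mu_\varphi(w)|\ge\big|\mathbb E[\chi_w\omega_w\,\partial_h\mu_\varphi(w)]\big|\ge\tfrac34\sqrt{b_{w^-}}\,|\partial_{1_w}\mu_\varphi(w)|.
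$$
Multiplying by $r_{w^-}$, summing, and using (4), we obtain
$$
R(\varphi)\le16L\sqrt S\quad\text{for every }\varphi.\tag{6}
$$

For the lower bound, we need two facts about the density $\varrho(t)$ proportional to $m^{-t}$ on $[0,1]$, where $m\ge2$. Let $\theta$ have this density, and let $G$ be its distribution function. Then $1-G(t)=(m^{1-t}-1)/(m-1)$. On $[1/2,3/4]$, we have $G\ge1/2$ and $G^{m-1}\le\exp(1-2^{1/4})$. Independent copies $\theta_1,\dots,\theta_m$ therefore satisfy
$$
\mathbb E\max_i\theta_i-\mathbb E\theta=\int_0^1(G-G^m)\,dt\ge\tfrac1{50}.\tag{7}
$$
Also, $\int_t^1\varrho\le\varrho(t)/\ln m$. For smooth $u$, this gives
$$
\mathbb E[(\theta-\mathbb E\theta)u(\theta)]=\int_0^1u'(t)\int_t^1(s-\mathbb E\theta)\varrho(s)\,ds\,dt\le\frac{\mathbb E|u'(\theta)|}{\ln m}.\tag{8}
$$

Now let the variables $\theta_w$ be independent, with this density for $m=m_{w^-}$. Put $\tau=150\varepsilon/S$ and consider the random objective
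$$
\varphi=-\tau\sum_wb_{w^-}(\theta_w-\mathbb E\theta_w)1_w.
$$
Follow the branch that always moves to the child with the largest $\theta_w$. Whether it reaches $v$ is independent of the variables at the children of $v$. Thus, (7) gives $\mathbb E[-\min\varphi]\ge\tau S/50=3\varepsilon$. We use (5), and then apply (8) to each $\theta_w$ with the other variables fixed:
$$
\varepsilon\le\tau\sum_wb_{w^-}\mathbb E[(\theta_w-\mathbb E\theta_w)\mu_\varphi(w)]
\le\tau^2\sum_w\frac{b_{w^-}^2}{\ln m_{w^-}}\mathbb E|\partial_{1_w}\mu_\varphi(w)|\le\tau^2\,\mathbb ER(\varphi).
$$
The last inequality holds because $b_v^{3/2}\le r_v\ln m_v$. Together with (6), this yields $L\ge S^{3/2}/(16\cdot150^2\varepsilon)$. $\square$

The lower bound requires near-optimality only in expectation, and its proof works for any coupling of each pair of outputs. Applying Theorems 3.1 and 3.3 to $Y$ also shows that $S^{3/2}\le C\gamma(Y)$.

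## 4 Solution Estimates

We return to $\mathcal F$. The passage from epi-graphs to finite spaces is made by a score that measures how close a point is to being near-optimal. For $f\in\mathcal F$, $z\in K$, $\alpha\ge0$, and $\beta,r>0$, let
$$
\sigma_f(z;\alpha,\beta,r):=\min\Big\{1,\ \inf_{y\in X}\max\Big\{\frac{f(y)-\inf f-\alpha}{\beta},\ \frac{d(y,z)}r\Big\}\Big\}.
$$
A score below one guarantees that $\mathbb B(z,r)$ meets $(\alpha+\beta)\text{-argmin}\,f$.

**4.1 Lemma** (stability of scores) *If $f,g\in\mathcal F$, $z\in K$, and $\rho\ge\rho_0+\max\{\alpha+\beta,r\}$, then*
$$
|\sigma_f(z;\alpha,\beta,r)-\sigma_g(z;\alpha,\beta,r)|\le\frac{2\,\hat d^0_\rho(f,g)}{\min\{\beta,r\}}.
$$

**Proof.** By symmetry, it suffices to bound $\sigma_g-\sigma_f$, and we may assume that $\sigma_f<1$. Let $s\in(\sigma_f,1)$ and $\eta>\hat d^0_\rho(f,g)$. There is a point $y$ with $f(y)\le\inf f+\alpha+s\beta$ and $d(y,z)\le sr$. Then $y\in\mathbb B_\rho$ and $|f(y)|\le\rho$, so some $y'\in\mathbb B(y,\eta)$ has $g(y')\le f(y)+\eta$. By Proposition 2.1,
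$$
g(y')-\inf g-\alpha\le s\beta+2\eta\quad\text{and}\quad d(y',z)\le sr+\eta.
$$
Thus, $\sigma_g\le s+2\eta/\min\{\beta,r\}$. Let $s$ and $\eta$ decrease to their bounds. $\square$

**4.2 Theorem** (Lipschitz modulus of near-optimal solutions) *For every metric space $X$, every nonempty $K\subset\mathbb B_{\rho_0}$, and all $\varepsilon,\delta>0$,*
$$
c\,\frac{\gamma_{4\delta}(K)}{\varepsilon}\le L(\varepsilon,\delta)\le132\,\frac{\gamma_{\delta/2}(K)}{\min\{\varepsilon,\delta\}}.
$$
*If the right-hand side is finite and $\bar x\in K$, then it is a Lipschitz modulus of an $(\varepsilon,\delta)$-rule that takes values in a finite $\delta/2$-separated subset of $K$ and returns $\bar x$ for every $f\in\mathcal F$ with $\bar x\in(\varepsilon/2)\text{-argmin}\,f$.*

**Proof.** Suppose that $\gamma_{\delta/2}(K)<\infty$. By (1), there is a finite maximal $\delta/2$-separated set $Z\subset K$ containing $\bar x$. Regard $\sigma_f=\sigma_f(\cdot\,;0,\varepsilon,\delta)$ as a function on $Z$. Some point of $K$ is an $\varepsilon/2$-minimizer of $f$, and it lies within $\delta/2$ of $Z$. Hence, $\min\sigma_f\le1/2$.

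Take $\zeta$ from Theorem 3.1 with tolerance $1/4$, and let $U$ be independent of it and uniform on $(1/2,1)$. Set $\xi(f)=\bar x$ if $\sigma_f(\bar x)<U$, and $\xi(f)=\zeta(\sigma_f)$ otherwise. In either case, the output has score below one, so $\xi$ is an $(\varepsilon,\delta)$-rule. If $\bar x\in(\varepsilon/2)\text{-argmin}\,f$, then $\sigma_f(\bar x)\le1/2$ and $\xi(f)=\bar x$.

For two functions $f$ and $g$, the tests against $U$ disagree with probability at most $2\|\sigma_f-\sigma_g\|$. Therefore,
$$
\mathbb E\,d(\xi(f),\xi(g))\le\big(64\gamma(Z)+2\operatorname{diam}Z\big)\|\sigma_f-\sigma_g\|\le66\,\gamma_{\delta/2}(K)\|\sigma_f-\sigma_g\|.
$$
Lemma 4.1 now gives the upper bound.

For the lower bound, let $\xi$ be an $(\varepsilon,\delta)$-rule with modulus $L$, and let $Z\subset K$ be finite and $4\delta$-separated, with $|Z|\ge2$. Let $Y$ be the set of leaves of a tree from Proposition 3.2. For $\varphi\in\mathbb R^Y$, define $f_\varphi=\varphi-\min\varphi$ on $Y$ and $f_\varphi=\infty$ elsewhere. Then $f_\varphi\in\mathcal F$ and $\hat d^0_\rho(f_\varphi,f_\psi)\le2\|\varphi-\psi\|$.

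Almost surely, exactly one point $\zeta(\varphi)\in Y$ lies within $\delta$ of $\xi(f_\varphi)$, and it belongs to $\varepsilon\text{-argmin}\,\varphi$. Separation implies that
$$
\mathbb E\,d(\zeta(\varphi),\zeta(\psi))\le2\,\mathbb E\,d(\xi(f_\varphi),\xi(f_\psi))\le4L\|\varphi-\psi\|.
$$
Theorem 3.3 yields $L\ge c\gamma(Z)/\varepsilon$, and we take the supremum over $Z$. $\square$

**4.3 Corollary** (existence and the convex rate) *The following hold.*

(i) *$L(\varepsilon,\delta)<\infty$ for all $\varepsilon,\delta>0$ if and only if $K$ is totally bounded.*

(ii) *$\varepsilon L(\varepsilon,\varepsilon)$ stays bounded as $\varepsilon\searrow0$ if and only if $\gamma_0(K)<\infty$.*

**Proof.** For $r>0$, (1) shows that $\gamma_r(K)$ is finite exactly when $H(r)$ is. Moreover, $\gamma_r(K)$ increases to $\gamma_0(K)$ as $r\searrow0$. Both claims follow from Theorem 4.2. $\square$

Often, (1) suffices to evaluate the modulus. If $K$ is a ball of radius $\rho_0$ in an $n$-dimensional normed space, volume comparison gives $H(\rho_0/2)\ge n$ and permits $e_k=6\rho_02^{-2^{k-1}/n}$. Thus,
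$$
L(\varepsilon,\varepsilon)\asymp n\rho_0/\varepsilon\quad\text{for }\varepsilon\le\rho_0/8,
$$
with absolute constants. If instead $H(r)\asymp r^{-a}$ as $r\searrow0$, with $a>0$, we can take $e_k\asymp2^{-k/a}$. For $a\ne1$, this gives $L(\varepsilon,\varepsilon)\asymp\varepsilon^{-\max\{1,a\}}$ as $\varepsilon\searrow0$.

For $a=1$, the entropy does not determine the modulus. First, let $K=\{x:|x_i|\le1/i,\ i\ge1\}$ under the sup-norm, for which $H(r)\asymp1/r$. Form a packing tree of depth $J$ by choosing at depth $k$ the signs in $x_i=\pm1/i$, $2^k\le i<2^{k+1}$, with all coordinates from $2^J$ onward equal to zero. With radii $2^{-k}$, the tree has size $J(\ln2)^{2/3}$, and its leaves are $2^{-J}$-separated. The remark after Theorem 3.3 and (1) show that
$$
L(\varepsilon,\varepsilon)\asymp\varepsilon^{-1}\big(\ln(1/\varepsilon)\big)^{3/2}.
$$

Second, let $K$ be a disjoint union of sets $G_j$, $j\ge0$, with $|G_j|=2^{2^j}$, where distinct points of $G_i$ and $G_j$ are $2^{-\min\{i,j\}}$ apart. Again, $H(r)\asymp1/r$. For $k\ge2$, partition $K$ into the individual points of $G_0,\dots,G_{k-2}$, the sets $G_{k-1},\dots,G_{2k-1}$, and the remainder. Together with trivial partitions for $k=0,1$, this sequence is admissible. The cell of a point in $G_j$ has diameter at most $\max\{4^{-k},2^{-j}\}$ for $k\geq 2$, and it is a singleton for $k\ge j+2$. Hence, $\gamma_0(K)<\infty$ and $L(\varepsilon,\varepsilon)\asymp\varepsilon^{-1}$.

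## 5 Refinement and Exact Feasibility

The bounds in Theorem 4.2 separate when $\delta$ is much smaller than $\varepsilon$. Throughout this section, $X=K$ is compact. We first refine the output of the rule until it becomes an actual $\varepsilon$-minimizer.

**5.1 Theorem** (refinement of rules) *Suppose that $X=K$ is compact and $\varepsilon>0$. For $j\ge1$, put*
$$
L_j=C\Big(\frac{\gamma_{\varepsilon/4}(K)}{\varepsilon}+\sum_{k=2}^jH(2^{-k-1}\varepsilon)\Big),
$$
*with $C$ sufficiently large. Then $L(\varepsilon,2^{-j}\varepsilon)\le L_j$. Moreover, a single $(\varepsilon,0)$-rule satisfies*
$$
\mathbb E\,d(\xi(f),\xi(g))\le\inf_{j\ge1}\big\{L_j\,\hat d^0_\rho(f,g)+6\cdot2^{-j}\varepsilon\big\}\quad\text{for all }f,g\in\mathcal F.
$$

**Proof.** Let $r_k=2^{-k}\varepsilon$ and $\alpha_k=r_1+\dots+r_k<\varepsilon$. We construct points $z_k(f)$ such that $\mathbb B(z_k(f),r_k)$ meets $\alpha_k\text{-argmin}\,f$. Take $z_1$ to be the $(r_1,r_1)$-rule of Theorem 4.2.

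For $k\ge2$, fix a maximal $r_k/2$-separated set $Z_k\subset K$. Given $z_{k-1}(f)=z$, the score $\sigma_f(\cdot\,;\alpha_{k-1},r_k,r_k)$ has minimum at most $1/2$ on $Z_k\cap\mathbb B(z,3r_k)$. Choose $z_k(f)$ in this set by applying Theorem 3.1 to the score, with the discrete metric and tolerance $1/4$. We use independent randomness for each pair $(k,z)$. The chosen score is below one, which completes the induction.

The steps have length at most $3r_k$, so $d(z_j,z_{k-1})\le6r_k$ for $j\ge k$. Hence, $z_j(f)$ converges to a point $\xi(f)$ with $d(\xi(f),z_j(f))\le3r_j$. This point lies in the closed set $\varepsilon\text{-argmin}\,f$.

Let $\eta=\hat d^0_\rho(f,g)$. By Theorem 3.1 and Lemma 4.1, the sequences for $f$ and $g$ first differ at step $k\ge2$ with probability at most $CH(r_k/2)\eta/r_k$. In that event, they stay within $12r_k$ of each other. If they differ at the first step, they stay within $13\,d(z_1(f),z_1(g))$, because the values of $z_1$ are $r_2$-separated. Summing over these cases gives $\mathbb E\,d(z_j(f),z_j(g))\le L_j\eta$, and both assertions follow. $\square$

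On convex sets, the dependence on entropy is unavoidable even for pure feasibility problems.

**5.2 Theorem** (lower bound on convex sets) *Suppose that $X=K$ is a compact convex subset of a normed space, $r>0$, and $m\ge2$ is even. Let $Z\subset K$ be $r$-separated, with $|Z|\ge256^{m+1}$. For every $(\varepsilon,\delta)$-rule with $0\leq\delta\le r/16$, there are nonempty finite sets $T_0,T_1\subset K$ such that*
$$
\hat d^0_\rho(\iota_{T_0},\iota_{T_1})\le\frac{\operatorname{diam}Z}m\quad\text{and}\quad\mathbb E\,d(\xi(\iota_{T_0}),\xi(\iota_{T_1}))\ge\frac r{16}.
$$

**Proof.** A *star* consists of a center $u\in Z$ and tips $u_1,\dots,u_{4^m}\in Z$. When placed at level $l\in\{0,\dots,m\}$, it occupies the points $(1-l/m)u+(l/m)u_i$. For $j=0,\dots,m-1$, form a group of $4^{m-j}$ stars. All centers and tips are drawn uniformly from $Z$, independently of each other and of the rule.

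To form $T_0$, place group $j$ at level $j+1$ if $j$ is even, and at level $j$ if $j$ is odd. To form $T_1$, interchange even and odd. Each star moves by one level between the two sets, which proves the first inequality. Let $A_0$ be the part of $T_0$ coming from the even groups, and $A_1$ the part of $T_1$ coming from the odd groups.

Assign $\xi(\iota_{T_0})$ to a star chosen uniformly among those within distance $\delta$ of it. Permuting the stars at one level changes neither $T_0$ nor the distribution of the draws. These stars are thus equally likely to be assigned. At every occupied level, four fifths of them belong to an even group. Hence, $\xi(\iota_{T_0})$ is within $\delta$ of $A_0$ with probability at least $4/5$.

For $T_1$, the same reasoning applies at levels $2,4,\dots,m-2$, now in favor of the odd groups. The rest of $T_1$ consists of the $4^m$ centers of group $0$ and the $4\cdot4^m$ tips of group $m-1$. We treat these points as individual units in the assignment. They are exchangeable, and four fifths of them come from an odd group. Therefore, $\xi(\iota_{T_1})$ is within $\delta$ of $A_1$ with probability at least $4/5$.

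The sets $A_0$ and $A_1$ depend on disjoint collections of draws, and each has at most $2\cdot16^m$ indexed points. Consider one point from each. Condition on all draws except one that has coefficient at least $1/2$ in the first point. By separation, at most one value of that draw brings the two points within $r/4$. Thus, $A_0$ and $A_1$ come within $r/4$ of each other with probability at most $4\cdot256^m/|Z|<1/10$.

It follows that, with probability at least $1/2$, the two outputs are at least $r/4-2\delta\ge r/8$ apart. Some realization of the stars then satisfies the second inequality. $\square$

**5.3 Corollary** (rates under polynomial entropy) *Suppose that $X=K$ is a compact convex subset of a normed space, $a>0$, and $H(r)\asymp r^{-a}$ as $r\searrow0$.*

(i) *There is a $\delta_0>0$ such that, with constants depending only on $K$,*
$$
L(\varepsilon,\delta)\asymp\frac{\gamma_{\varepsilon/4}(K)}{\varepsilon}+\delta^{-a}\quad\text{for }0<\delta\le\min\{\delta_0,\varepsilon/16\}.
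$$

(ii) *For every $\varepsilon>0$, there are $c_1,C_1>0$ with the following properties. Some $(\varepsilon,0)$-rule satisfies*
$$
\mathbb E\,d(\xi(f),\xi(g))\le C_1\,\hat d^0_\rho(f,g)^{1/(1+a)}\quad\text{for all }f,g\in\mathcal F.
$$
*For every $(\varepsilon,0)$-rule and every sufficiently small $\eta>0$, there are $f,g\in\mathcal F$ with $\hat d^0_\rho(f,g)\le\eta$ and $\mathbb E\,d(\xi(f),\xi(g))\ge c_1\eta^{1/(1+a)}$.*

**Proof.** The sum in $L_j$ is at most a constant times $(2^{-j}\varepsilon)^{-a}$. For the upper bound in (i), take the least $j$ with $2^{-j}\varepsilon\le\delta$. For that in (ii), take $2^{-j}\varepsilon$ of order $\hat d^0_\rho(f,g)^{1/(1+a)}$ when this distance is small and positive, and let $j\to\infty$ when it is zero. Larger distances are covered by the boundedness of $K$.

For the lower bounds, fix $M$ so large that $H(r)-H(Mr)$ is at least a positive multiple of $r^{-a}$ for small $r$. Since $2^{H(Mr)}$ balls of radius $Mr$ cover $K$, one of them contains an $r$-separated set with at least $2^{H(r)-H(Mr)}$ points. Theorem 5.2 thus applies, for small $r$, with $\operatorname{diam}Z\le2Mr$ and $m\asymp r^{-a}$.

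The choice $r=16\delta$ gives $L(\varepsilon,\delta)\ge m/(32M)\asymp\delta^{-a}$. The other term in (i) follows from Theorem 4.2, because $4\delta\le\varepsilon/4$. For (ii), take $r$ to be a sufficiently small multiple of $\eta^{1/(1+a)}$, so that $2Mr/m\le\eta$. $\square$

As an example from curve fitting, let $K$ consist of the $1$-Lipschitz functions from $[0,1]^n$ to $[-1,1]$, under the sup-norm. Here $H(r)\asymp r^{-n}$ by [8]. Exactly feasible $\varepsilon$-minimizers of all problems in $\mathcal F$ can therefore be selected at random with Hölder exponent $1/(n+1)$ in expectation, and with no larger exponent.

## Appendix

**Proof of Proposition 3.2.** We adapt the greedy partitioning scheme of [16, 17]. Let $r_j=4^{-j-2}\operatorname{diam}Z$ for $j\ge0$. For nonempty $A\subset Z$, let $F_j(A)$ be the supremum of the sizes of packing trees with leaves in $A$ and radii at most $r_j$, where a single leaf has size zero. This quantity is finite, nondecreasing in $A$, and nonincreasing in $j$. A tree with two leaves shows that $F_0(Z)\ge(r_0\ln2)^{2/3}$.

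We construct successively finer partitions $\mathcal P_j$ with cells of diameter at most $16r_j$, starting from $\mathcal P_0=\{Z\}$. To split $P\in\mathcal P_j$, set $D_1=P$. While $D_l\ne\emptyset$, choose $z_l\in D_l$ to maximize $F_{j+1}(D_l\cap\mathbb B(z,r_j))$ over $z\in D_l$. Make $D_l\cap\mathbb B(z_l,2r_j)$ a cell of $\mathcal P_{j+1}$ with label $l$, and remove it from $D_l$ to obtain $D_{l+1}$.

Let $P_j(z)$ be the cell of $z$ in $\mathcal P_j$, and let $l_j(z)$ be the label of $P_{j+1}(z)$. In the splitting above, the sets $Q_l=D_l\cap\mathbb B(z_l,r_j)$ are more than $r_j$ apart, and $F_{j+1}(Q_l)$ is nonincreasing in $l$. Joining trees in $Q_1,\dots,Q_l$ under a root of radius $r_j$ gives
$$
F_j(P)\ge(r_j\ln l)^{2/3}+F_{j+1}(Q_l).
$$
For $l=1$, this holds by monotonicity. If $z\in P$ and $l_j(z)=l$, then $P_{j+2}(z)\subset D_l\cap\mathbb B(z,r_j)$. The choice of $z_l$ therefore implies that $F_{j+2}(P_{j+2}(z))\le F_{j+1}(Q_l)$. Summing over $j$ and telescoping, we find that
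$$
\sum_{j\ge0}(r_j\ln l_j(z))^{2/3}\le2F_0(Z)\quad\text{for all }z\in Z.\tag{9}
$$

It remains to produce an admissible sequence. The number $u_j(z)=\sum_{i<j}(2+2\log_2l_i(z))$ depends only on the pair $(j,P_j(z))$, and we call it the weight of that pair. The sum of $2^{-u_j}$ over the cells of $\mathcal P_j$ is at most $(\pi^2/24)^j$. Since $\sum_{j\ge1}(\pi^2/24)^j<1$, at most $2^{2^k}$ pairs, including $(0,Z)$, have weight at most $2^k$.

Let $j_k(z)$ be the largest $j$ with $u_j(z)\le2^k$, and let $\mathcal A_k$ group the points according to $(j_k(z),P_{j_k(z)}(z))$. The pair for $k+1$ determines the pair for $k$, and $j_0(z)=0$. Thus, the sequence is admissible. If $j_k(z)=j$, then $2^k<u_{j+1}(z)$ and $\operatorname{diam}A_k(z)\le16r_j$. Summing geometric series and using the subadditivity of $t\mapsto t^{2/3}$, we obtain
$$
\sum_k\big(2^k\operatorname{diam}A_k(z)\big)^{2/3}\le C\sum_j\big(r_ju_{j+1}(z)\big)^{2/3}\le C\sum_ir_i^{2/3}\big(1+(\ln l_i(z))^{2/3}\big).
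$$
By (9) and the lower bound on $F_0(Z)$, the right-hand side is at most $CF_0(Z)$. Hence, $\gamma(Z)^{2/3}\le CF_0(Z)$, and any tree of size at least $F_0(Z)/2$ suffices. $\square$

## References

[1] O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. Preprint, 2019.

[2] H. Attouch and R. J-B Wets. Quantitative stability of variational systems: I. The epigraphical distance. *Transactions of the American Mathematical Society*, 328(2):695–729, 1991.

[3] H. Attouch and R. J-B Wets. Quantitative stability of variational systems: III. $\varepsilon$-approximate solutions. *Mathematical Programming*, 61:197–214, 1993.

[4] F. Chazal, D. Cohen-Steiner, and Q. Mérigot. Stability of boundary measures. INRIA Research Report 6219, arXiv:0706.2153, 2007.

[5] C. Coester and J. R. Lee. Pure entropic regularization for metrical task systems. In *Conference on Learning Theory*, 2019.

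[6] A. Epasto, M. Mahdian, V. Mirrokni, and M. Zampetakis. Optimal approximation-smoothness tradeoffs for soft-max functions. arXiv:2010.11450, 2020.

[7] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *Journal of the ACM*, 49(5):616–639, 2002.

[8] A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14(2):3–86, 1959.

[9] J. R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. *Inventiones Mathematicae*, 160:59–95, 2005.

[10] D. McFadden. Modelling the choice of residential location. In *Spatial Interaction Theory and Planning Models*. North-Holland, 1978.

[11] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *IEEE Symposium on Foundations of Computer Science*, 2007.

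[12] R. T. Rockafellar and R. J-B Wets. *Variational Analysis*. Springer, 1998.

[13] J. O. Royset. Approximations and solution estimates in optimization. *Mathematical Programming*, 170:479–506, 2018. Statement numbers refer to the preprint of April 6, 2016.

[14] J. O. Royset. Stability and error analysis for optimization and generalized equations. *SIAM J. Optimization*, 30(1):752–780, 2020.

[15] C. Stein. *Approximate Computation of Expectations*. Institute of Mathematical Statistics, 1986.

[16] M. Talagrand. Regularity of Gaussian processes. *Acta Mathematica*, 159:99–149, 1987.

[17] M. Talagrand. *The Generic Chaining*. Springer, 2005.

[18] C. Tsallis. Possible generalization of Boltzmann-Gibbs statistics. *Journal of Statistical Physics*, 52:479–487, 1988.
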